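\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem*{informaltheorem*}{Informal Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Asymptotic Universal Alignment:\\ A Direct Proof via Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can serve users who disagree with one another by sampling $k$ responses and letting each user keep the best. Cai and Zheng proved that $k$ independent samples from a suitable single-output policy have win rate at least $\frac{k}{k+1}$ against every single-output opponent, and that this rate is optimal. Their proof builds a $(k+1)$-player game and invokes the existence of symmetric Nash equilibria, which rests on a fixed-point theorem.

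We give a half-page proof of the theorem in its full generality that uses no game and no equilibrium, fixed-point, or minimax theorem. It consists of one explicit reweighting of the policy and one application of Stokes' formula on a prism. For random utility preferences, which include rankings and Plackett--Luce mixtures, minimizing a sum of squares suffices instead. Finally, we show that the general theorem implies Brouwer's fixed-point theorem, which limits how much further it can be simplified.
\end{abstract}

\section{Introduction}
The users of a large language model disagree about which response to a prompt is best. Test-time scaling offers a remedy: the model samples several responses, and each user picks a favorite. \citet{CZ26} determined how much this achieves. With $k$ independent samples from a well-chosen policy, the win rate against any competing response is at least $\frac{k}{k+1}$, however large the response space is.

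Their argument is brief because its main step is a citation: a symmetric game has a symmetric Nash equilibrium. Behind this citation lie Nash's construction, Brouwer's theorem, and a proof of Brouwer's theorem. The other known proofs use the minimax theorem, and they cover only special classes of preferences. We therefore ask:
\begin{center}
\emph{Can the optimal rate be proved \textbf{directly}, for all the preferences that the theorem covers?}
\end{center}
We show that it can, with half a page of multivariable calculus.

\subsection{The Model and Our Results}
Let $\X$ and $\Y$ be finite sets of prompts and responses. A $k$-output policy assigns to each prompt a distribution over multisets of $k$ responses. For a single-output policy $\pi$, the policy $\pi^{\otimes k}$ returns $k$ independent samples from $\pi$. The win rate $\PP[\pi\succcurlyeq\pi'\mid x]$ is defined in Section~\ref{sec:prelim}.

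\begin{definition}[Robust Alignment and U-Alignment, \citealp{CZ26}]
A $k$-output policy $\pi$ achieves \emph{$(k,c)$-robust alignment} if $\PP[\pi\succcurlyeq\pi'\mid x]\ge c$ for all prompts $x$ and all single-output policies $\pi'$. A sequence of policies achieves \emph{U-alignment with rate $f$} if its $k$-th member achieves $(k,f(k))$-robust alignment and $f(k)\to1$.
\end{definition}

Our main contribution is a new proof of the following result, stated formally as Theorem~\ref{thm:main}.

\begin{informaltheorem*}[Cai and Zheng]
For suitable single-output policies $\pi_k$, the policies $\pi_k^{\otimes k}$ achieve U-alignment with rate $\frac{k}{k+1}$. No better rate can be guaranteed, even by multi-output policies.
\end{informaltheorem*}

\paragraph{U-Alignment via Reweighting.}
Given a distribution $p$ over responses and a threshold $s$, we smoothly remove from $p$ the responses against which $p^{\otimes k}$ has win rate at most $s$, and renormalize. At a low threshold nothing is removed. If the theorem were false, there would be a threshold at which some response is removed for every $p$, while some mass always survives. Raising $s$ would then flatten the simplex into its boundary while keeping each face inside itself. Stokes' formula shows that such a deformation preserves signed volume, so this cannot happen.

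\paragraph{Where the Proof Is Simpler.}
Written out down to calculus, the equilibrium proof has five steps:
\begin{enumerate}[itemsep=0pt]
\item define the alignment game and derive robust alignment from its equilibrium condition;
\item construct a continuous map whose fixed points are symmetric equilibria;
\item approximate that map by a smooth one;
\item turn a smooth map without fixed points into a retraction onto the boundary;
\item rule out the retraction by Stokes' formula.
\end{enumerate}
Steps 3--5 may be traded for Sperner's lemma and a limit over triangulations. We replace steps 1--4 by the single formula~\eqref{eq:R} and carry out the counterpart of step 5 in full. The shortcut works because win rates are polynomials in the policy, and because the theorem asks only for inequalities between them and a constant.

\paragraph{Possibility and Limits of Further Simplification.}
All the concrete models of \citet{CZ26} are random utility preferences. For these we also remove the integral: the policy that minimizes the sum of squared shortfalls from $\frac{k}{k+1}$ has no shortfall (Section~\ref{sec:rum}). The general theorem, however, implies Brouwer's theorem (Proposition~\ref{prop:brouwer}). Every proof of it at full strength therefore also yields a proof of Brouwer's theorem.

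\subsection{Related Works}
\paragraph{Social Choice Theory.}
For rankings and $k=1$, the theorem follows from the existence of maximal lotteries~\citep{Fis84}. \citet{CJMW20} treat lotteries over committees, which correspond to multi-output policies. \citet{CRTW25} obtain $k$ independent draws from one lottery by a minimax argument, which \citet{Sha26} extends to a random number of draws. \citet{CZ26} give a minimax proof for random utility preferences. The last three arguments need the win rate to be concave in the policy, and this can fail under the hypotheses of the theorem (Remark~\ref{rem:nonconcave}). \citet{CRW26} prove a related statement for rankings by applying Kakutani's theorem directly.

\paragraph{Equilibrium Theory.}
The statement of our Lemma~\ref{lem:main} is classical. It is the polynomial case of the excess demand lemma of \citet{Gal55}, \citet{Nik56}, and \citet{Deb56}, and of the inequality of \citet{Fan72}. We use none of these results. The sum of squares in Section~\ref{sec:rum} is the potential that \citet{BvN50} introduced for symmetric zero-sum games. Proposition~\ref{prop:brouwer} adapts the reduction of \citet{Uza62} from fixed points to market equilibria.

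\paragraph{Analytic Proofs in Topology.}
Excluding a retraction by Stokes' formula is a standard idea; see \citet{Kan81} and the survey of \citet{Maw20}. \citet{Tan20} takes an analytic approach to market equilibria. Closest to our argument is the degree proof of the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma, as presented by \citet[Section~2]{AK19}. There, normalized cutoff functions give a face-preserving map of the simplex, whose degree is computed by approximation and induction, and the relevance of Stokes' formula is noted. Our contribution is to fit these ideas to win rates, so that a single formula supplies both the map and its deformation to the identity. No approximation, induction, or limit is then needed.

\section{Preliminaries}\label{sec:prelim}
Write $\Y=\{1,\dots,n\}$ and $\Delta=\{p\in\R^n_{\ge0}:\sum_y p_y=1\}$. For multisets, $S+T$ and $|S|$ denote union and size, both with multiplicity.

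\subsection{Preferences}
A \emph{population preference} specifies numbers $\PP[S\succcurlyeq T\mid x]$ and $\PP[S\succ T\mid x]$ in $[0,1]$ for each prompt $x$ and all nonempty multisets of responses $S,T$. It extends to policies by averaging over independent draws of $S$ and $T$. The hypotheses of \citet{CZ26} are as follows.

\begin{property}\label{property}
For every prompt $x$:
\begin{enumerate}[label=\textnormal{(\arabic*)},itemsep=0pt]
\item $\PP[\pi\succcurlyeq\pi'\mid x]+\PP[\pi'\succ\pi\mid x]=1$ for all policies $\pi,\pi'$;
\item $\PP[\pi^{\otimes k}\succcurlyeq\pi\mid x]\ge\frac{k}{k+1}$ for all single-output policies $\pi$ and all $k\ge1$;
\item $\PP[S_1+S_2\succ T\mid x]\le\PP[S_1\succ T\mid x]+\PP[S_2\succ T\mid x]$ for all $S_1,S_2,T$;
\item for every response $y$, the function $F(S)=\PP[S\succcurlyeq y\mid x]$, with $F(\emptyset)=0$, has increments $F(S+\{z\})-F(S)$ that are nonnegative and do not increase as $S$ grows.
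\end{enumerate}
\end{property}
Our existence proof uses only item (2).

\subsection{Stokes' Formula}
The one result we quote is the multivariable fundamental theorem of calculus \citep[Theorem~16.25]{Lee13}, and only on a prism. Let $n\ge2$ and $a<b$, and regard $Q=\Delta\times[a,b]$ as a polytope in $\R^n$ with coordinates $(p_1,\dots,p_{n-1},s)$. If $\alpha$ is a smooth $(n-1)$-form on a neighborhood of $Q$, then
\begin{equation}\label{eq:stokes}
\int_Q d\alpha=\sum_{F\text{ facet of }Q}\ \int_F\alpha,
\end{equation}
where the facets carry the boundary orientation. This is the divergence theorem written with forms. The facets of $Q$ are the \emph{bottom} $s=a$, the \emph{top} $s=b$, and the $n$ \emph{sides} $p_y=0$.

\section{U-Alignment via Reweighting: Proof of the Main Theorem}\label{sec:main}
Fix $k$ and a prompt $x$. The win rate of $k$ samples from $p\in\Delta$ against a response $y$ is the polynomial
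\begin{equation}\label{eq:W}
W_y(p):=\PP[p^{\otimes k}\succcurlyeq y\mid x]=\sum_{y_1,\dots,y_k\in\Y}p_{y_1}\cdots p_{y_k}\,\PP[\{y_1,\dots,y_k\}\succcurlyeq y\mid x].
\end{equation}
Property~\ref{property}(2) says that every $p$ does well against its own responses on average. We need one $p$ that does well against every response.

\subsection{From the Average Response to Every Response}

\begin{lemma}\label{lem:main}
Let $W_1,\dots,W_n$ be polynomials that are nonnegative on $\Delta$, and suppose that
\begin{equation}\label{eq:avg}
\sum_y p_yW_y(p)\ge c\qquad\text{for all }p\in\Delta.
\end{equation}
Then some $p\in\Delta$ satisfies $W_y(p)\ge c$ for all $y$.
\end{lemma}

\begin{proof}
The case $n=1$ is trivial, so let $n\ge2$. Put $v:=\max_{p\in\Delta}\min_yW_y(p)\ge0$, and suppose that $v<c$. Fix a smooth step $\varphi:\R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$.\footnote{For example, $\varphi(t)=e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ for $0<t<1$.} On the prism $Q=\Delta\times[-1,v]$, define the reweighted distribution
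\begin{equation}\label{eq:R}
R_y(p,s):=\frac{p_y\,\varphi(W_y(p)-s)}{\sum_z p_z\,\varphi(W_z(p)-s)}.
\end{equation}
By~\eqref{eq:avg}, some $z$ has $p_z>0$ and $W_z(p)\ge c>s$. So the denominator is positive, and $R$ is smooth on a neighborhood of $Q$.

On the bottom of $Q$ we have $R(p,-1)=p$. At every point of every other facet, some coordinate of $R$ vanishes. Indeed, $R_y=0$ on the side $p_y=0$. On the top, the definition of $v$ gives a $y$ with $W_y(p)\le v$, and then $R_y(p,v)=0$.

Let $\alpha:=dR_1\wedge\dots\wedge dR_{n-1}$. Since $d\alpha=0$, the integrals of $\alpha$ over the facets sum to zero by~\eqref{eq:stokes}. The bottom contributes $\pm\int_\Delta dp_1\cdots dp_{n-1}\neq0$. Now take a relative interior point of any other facet $F$. Some $R_y$ attains its minimum value $0$ there, so $dR_y=0$ along $F$ at that point. Because $dR_1+\dots+dR_n=0$, the restrictions of $dR_1,\dots,dR_{n-1}$ to $F$ are linearly dependent at that point, whether $y<n$ or $y=n$. Hence $\int_F\alpha=0$. The sum over the facets is therefore nonzero, a contradiction.
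\end{proof}

\subsection{Tightness of the Rate}
The two examples below are those of \citet{CZ26}. The first is the Plackett--Luce preference with equal rewards. The second is a population of rankings: $\PP[S\succcurlyeq T\mid x]$ is the probability that a random ranking puts the best element of $S$ at least as high as the best element of $T$.

\begin{proposition}[Lower Bounds]\label{prop:tight}
The preference $\PP[S\succcurlyeq T\mid x]=\PP[S\succ T\mid x]=\frac{|S|}{|S|+|T|}$ satisfies Property~\ref{property}, and under it no $k$-output policy guarantees a win rate above $\frac{k}{k+1}$. Under a uniformly random ranking of $n$ responses, none guarantees a win rate above $\frac{k}{k+1}(1+\frac1n)$.
\end{proposition}

\begin{proof}
In the first example, any $k$ responses beat any single response with probability exactly $\frac{k}{k+1}$. This gives both the bound and item (2). Item (1) is clear, and items (3) and (4) hold because $s\mapsto\frac{s}{s+t}$ is increasing, concave, and zero at $0$.

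In the second example, let the opponent pick $y$ uniformly. For $|S|=k$, we have $y\in S$ with probability at most $\frac kn$. Any $y\notin S$ is ranked above all of $S$ with probability at least $\frac1{k+1}$. So the win rate of $S$ is at most $1-(1-\frac kn)\frac1{k+1}=\frac{k}{k+1}(1+\frac1n)$.
\end{proof}

The main theorem now follows.

\begin{theorem}[{\citealp[Theorem~3]{CZ26}}]\label{thm:main}
Let $\PP$ be a population preference satisfying Property~\ref{property}. For every $k\ge1$ there is a single-output policy $\pi_k$ such that
\[
\min_{\pi':\X\to\Delta}\ \PP[\pi_k^{\otimes k}\succcurlyeq\pi'\mid x]\ \ge\ \frac{k}{k+1}\qquad\text{for all }x\in\X.
\]
Thus the policies $\pi_k^{\otimes k}$ achieve U-alignment with rate $\frac{k}{k+1}$. For each $k$ this is the best guarantee possible under Property~\ref{property}, even among $k$-output policies.
\end{theorem}

\begin{proof}
Fix $k$ and $x$. The win rate of $p^{\otimes k}$ against $q\in\Delta$ is $\sum_yq_yW_y(p)$. Taking $q=p$, Property~\ref{property}(2) gives~\eqref{eq:avg} with $c=\frac{k}{k+1}$. Let $\pi_k(\cdot\mid x)$ be the point $p$ given by Lemma~\ref{lem:main}. Then $\sum_yq_yW_y(p)\ge\frac{k}{k+1}$ for every $q$. Proposition~\ref{prop:tight} gives optimality.
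\end{proof}

The proof is complete, and it depends on nothing that follows.

\begin{remark}[Recovering the Equilibrium]
In the alignment game of \citet{CZ26}, a player who answers $y$ while the other $k$ players use $p$ earns $1-W_y(p)$. Apply Lemma~\ref{lem:main} to the polynomials $1+W_y(p)-\sum_zp_zW_z(p)$ with $c=1$. The resulting $p$ satisfies $W_y(p)\ge\sum_zp_zW_z(p)$ for all $y$, so it is a symmetric Nash equilibrium. Our argument thus also proves the existence result that the original proof cites.
\end{remark}

\begin{remark}[If a Topological Theorem Is Taken for Granted]\label{rem:kkm}
The game is unnecessary in this case too. The KKM lemma~\citep{KKM29} says that closed sets $C_1,\dots,C_n\subseteq\Delta$ have a common point if each $p\in\Delta$ lies in some $C_y$ with $p_y>0$. By~\eqref{eq:avg}, the sets $C_y=\{p:W_y(p)\ge c\}$ qualify. This is the classical derivation of the excess demand lemma. It is shorter than the proof above only because it leaves the work to the KKM lemma.
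\end{remark}

\section{U-Alignment via Convexity: Possibility and Limitations}\label{sec:convex}
We now ask when the integral can be removed as well.

\subsection{Random Utility Preferences}\label{sec:rum}
In a \emph{random utility preference} (for a fixed prompt), a user type $\omega$ is drawn first. Each copy of a response $y$ then receives an independent real utility from a distribution $\mu_{\omega,y}$, and $S\succcurlyeq T$ means that the largest utility in $S$ is at least the largest in $T$. Point masses give rankings, and shifted Gumbel distributions give Plackett--Luce mixtures.

Here~\eqref{eq:avg} holds with $c=\frac{k}{k+1}$, since at most one of $k+1$ exchangeable samples is strictly best. Conditioning on $\omega$ and on the utility $b$ of the opponent's response gives, as in \citet{CZ26},
\[
W_y(p)=1-\E_{\omega,\;b\sim\mu_{\omega,y}}\Big[\Big(\sum_zp_z\,\mu_{\omega,z}\big((-\infty,b)\big)\Big)^k\Big].
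\]
So each $W_y$ is concave on $\Delta$, and one derivative is enough.

\begin{proof}[Proof of Lemma~\ref{lem:main} for concave $W_y$]
Let $p$ minimize the differentiable function $\Psi(p):=\sum_y\max\{c-W_y(p),0\}^2$ over $\Delta$, and put $h_y:=\max\{c-W_y(p),0\}$. If $h\ne0$, let $q:=h/\sum_yh_y\in\Delta$. By concavity, and then by~\eqref{eq:avg} at $q$,
\[
-\tfrac12\nabla\Psi(p)\cdot(q-p)=\sum_yh_y\nabla W_y(p)\cdot(q-p)\ge\sum_yh_y\big(W_y(q)-W_y(p)\big)\ge\sum_yh_y\big(c-W_y(p)\big).
\]
The right side is $\sum_yh_y^2>0$, so moving toward $q$ decreases $\Psi$, a contradiction. Hence $h=0$.
\end{proof}

\subsection{Limits of Convexity Arguments}
Under Property~\ref{property} alone, the robustly aligned policies can encode a general fixed-point problem. For a continuous map $f:\Delta\to\Delta$ and $N\ge1$, define its Bernstein approximation $B_N:\Delta\to\Delta$ by $B_N(p):=\E[f(\hat p_N)]$, where $\hat p_N$ is the empirical distribution of $N$ independent samples from $p$.

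\begin{proposition}[Fixed Points as Aligned Policies]\label{prop:brouwer}
Let $f:\Delta\to\Delta$ be continuous, $N\ge1$, and $k=N+2$. There is a population preference with one prompt, satisfying all of Property~\ref{property}, under which $p^{\otimes k}$ achieves $(k,\frac{k}{k+1})$-robust alignment if and only if $B_N(p)=p$.
\end{proposition}

The proof is in Appendix~\ref{app}. Since $\E\|\hat p_N-p\|_2^2\le\frac1N$ and $f$ is uniformly continuous, $B_N\to f$ uniformly. Theorem~\ref{thm:main} gives each $B_N$ a fixed point, and any limit point of these is fixed by $f$. So Theorem~\ref{thm:main} implies Brouwer's theorem for the simplex.

\begin{remark}\label{rem:nonconcave}
Take $n=2$ and $N=3$, and let $f$ send each empirical distribution of three samples to the point mass on its majority response. The first coordinate of $B_3(p)$ is $3p_1^2-2p_1^3$, so the robustly aligned policies are those with $p_1\in\{0,\frac12,1\}$. This set is not convex, so the $W_y$ are not all concave. Neither the known minimax proofs nor Section~\ref{sec:rum} covers this preference.
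\end{remark}

\section{Conclusion and Discussion}
The optimal rate of U-alignment follows from two facts: win rates are polynomials in the policy, and $k$ samples from a policy beat one more sample with probability at least $\frac{k}{k+1}$. One reweighting and one integral turn these facts into a guarantee against every opponent.

\paragraph{Limitations and discussions.}
If the existence of symmetric equilibria is counted as free, the original proof is also short. Our saving is that half a page replaces that proof together with the theorems beneath it. Like the original, our general proof gives no algorithm. We also do not revisit the results of \citet{CZ26} on self-play dynamics or multi-output opponents.

\appendix
\section{Missing Proofs in Section~\ref{sec:convex}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:brouwer}]
Write $B=B_N$. Following \citet{Uza62}, put
\[
Z_y(p):=\langle p,B(p)\rangle\,p_y-\langle p,p\rangle\,B(p)_y,\qquad\text{so that}\qquad\sum_yp_yZ_y(p)=0.
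\]
We claim that $Z(p)\ge0$ if and only if $B(p)=p$. If $B(p)=p$, then $Z(p)=0$. Conversely, let $Z(p)\ge0$. The identity above forces $Z_y(p)=0$ when $p_y>0$, and the definition gives $Z_y(p)\le0$ when $p_y=0$. So $Z(p)=0$. Summing over $y$ gives $\langle p,B(p)\rangle=\langle p,p\rangle>0$, and hence $B(p)=p$.

\textbf{The preference.} For responses $y_1,\dots,y_k$, let $u\in\Delta$ be the value of $f$ at the empirical distribution of $y_1,\dots,y_N$, and consider
\[
u_{y_{N+1}}\,\mathbf 1[y_{N+2}=y]-\mathbf 1[y_{N+1}=y_{N+2}]\,u_y\ \in[-1,1].
\]
When the $y_i$ are independent samples from $p$, this has mean $Z_y(p)$. For $|S|=k$, let $\beta(S,y)$ be its average over the $k!$ orderings of $S$. Then $|\beta|\le1$ and $\E_{S\sim p^{\otimes k}}[\beta(S,y)]=Z_y(p)$. With $\delta:=(k+3)^{-3}$, define
\[
\PP[S\succcurlyeq T]=\PP[S\succ T]:=\frac{|S|}{|S|+|T|}+
\begin{cases}
\delta\,\beta(S,y)&\text{if }|S|=k\text{ and }T=\{y\},\\
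-\delta\,\beta(T,y)&\text{if }S=\{y\}\text{ and }|T|=k,\\
0&\text{otherwise.}
\end{cases}
\]
The cases are disjoint because $k\ge3$, and the values lie in $[0,1]$ because $\delta\le\frac1{k+1}$. We have $\PP[p^{\otimes k}\succcurlyeq y]=\frac{k}{k+1}+\delta Z_y(p)$, so the claim gives the stated equivalence. It remains to check Property~\ref{property}.

\textbf{Items (1) and (2).} Item (1) holds by construction. Item (2) holds with equality: for $k$ samples because $\sum_yp_yZ_y(p)=0$, and for any other number of samples because there is no perturbation.

\textbf{Item (3).} Let $t=|T|$ and $g(s)=\frac{s}{s+t}$. By concavity, $g(a)+g(b)-g(a+b)$ is nondecreasing in $a$ and in $b$. For $a,b\ge1$ it is therefore at least $2g(1)-g(2)=\frac{2}{(t+1)(t+2)}$. The three terms of item (3) are perturbed only if $t\in\{1,k\}$, and then this slack is at least $3\delta$.

\textbf{Item (4).} Adding a response to a multiset of size $s$ raises its win rate against $y$ by $d_s=\frac1{(s+1)(s+2)}$, up to an error of at most $\delta$ that vanishes for $s>k$. For $s\le k$ we have
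\[
d_s\ge\delta\qquad\text{and}\qquad d_s-d_{s+1}=\frac{2}{(s+1)(s+2)(s+3)}\ge2\delta.
\]
So for every $s\ge0$, each increment at size $s$ is nonnegative and at least as large as each increment at size $s+1$. This proves item (4).
\end{proof}

\end{document}
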